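# Complete Verification of List Equations: A Finite Proof System for the List Monad at All Simple Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a finite proof system that derives every true equation of the list monad. The language is the simply typed λ-calculus with products, the empty list, singletons, append, bind and reverse. Variables may have any type, and lists may be nested or contain functions. There are no sums, pattern matching or general folds.

We prove that an equation holds for all finite lists and all set-theoretic functions exactly when it follows from βη, the monoid, monad, distributivity and reversal laws, and two further principles. One is an equation that exchanges loops which only count. The other is a rule that slides a list through a loop. Thus, once this fixed library is verified, no equation of the language needs another induction.

Every underivable equation is refuted by a test built from finite tables, so validity is decidable at all types. In contrast, no effective proof system is sound and complete once we add an emptiness test or allow one equational hypothesis.

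## 1 Introduction

A proof about a recursive program has a mechanical part and an inventive part. The mechanical part unfolds definitions and calculates. The inventive part chooses lemmas and inductions. Vazou et al. [2018] automated the first part with Refinement Reflection and Proof by Logical Evaluation (PLE). Their completeness theorem is relative to a notion of equational proof, and the user still supplies each induction. Later work characterizes unfolding by first-order validity [Murali et al. 2023], which also falls short of truth on finite data.

A central case study of Vazou et al. is a library of typeclass laws for lists. Each law is proved by induction so that later proofs can simply calculate with it. Is such a library ever finished? That is, does some finite stock of laws yield *every true equation* by calculation alone?

We show that the answer is yes for λᴸ, the simply typed λ-calculus with products, `[]`, `[e]`, `++`, `>>=` and `rev`. We make three contributions.

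**1. Complete Laws.** The standard laws are incomplete (§2). We add one equation, Swap, and one rule, Slide, and prove that the resulting system derives exactly the true equations of λᴸ (Theorem 3.1). The proof evaluates programs in a group with formal exponents (§4) and reads equalities in that group back as derivations (§5).

**2. Complete Verification.** When an equation has no derivation, we construct inputs and an observer, given by finite tables, that distinguish its two sides (§6). Equality in λᴸ is therefore decidable, whatever the order of the types.

**3. Limits.** Decidability extends to clients of an arbitrary lawful monoid. Completeness is impossible with an emptiness test, or for conditional equations (§7).

Our results are metatheoretic. We give neither an implementation nor a complexity bound.

## 2 Overview

### 2.1 Laws for Lists

We write `a >> b` for `a >>= λx. b` with x not free in b. Many library functions are definable in λᴸ:

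```
map f xs   = xs >>= λx. [f x]       concat xss = xss >>= λxs. xs
fs <*> xs  = fs >>= λf. map f xs    length xs  = xs >> [()]
```

Lists of units are the natural numbers, with `++` as addition and `>>` as multiplication. So the Monoid, Functor, Applicative and Monad laws for lists are equations of λᴸ, as are map fusion and the additivity of length.

The monoid, monad and distributivity laws do not suffice. Read a list as a labelled countable linear order, up to isomorphism, with `++` as ordered sum and `>>=` as substitution. All those laws hold, but `k ++ [()] = [()] ++ k` fails when k has order type ω.

### 2.2 Two Missing Laws

**Swap.** If two nested loops only emit copies of one list, their order does not matter.

**Slide.** If a list can be moved across each iteration of a loop, it can be moved across the whole loop. As a refinement type, this is a lemma with a proof argument:

```
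slide :: f:(a -> [b]) -> g:(a -> [b]) -> c:[b]
      -> (x:a -> { f x ++ c = c ++ g x })
      -> xs:[a] -> { (xs >>= f) ++ c = c ++ (xs >>= g) }
```

For example, Slide turns leading separators into trailing ones:

```
(xs >>= λx. c ++ h x) ++ c  =  c ++ (xs >>= λx. h x ++ c)
```

### 2.3 Why Nothing Else Is Missing

There are two kinds of loop. If the iterations commute with each other, the loop is a power of one list, and only the exponent matters. Otherwise we call the loop *rigid*. We will show that rigid loops satisfy no relations except those that come from conjugating their bodies. Swap accounts for the exponents and Slide for the conjugations.

Conjugation is easiest to study in a group, but list programs have no inverses. So we must also show that a calculation with inverses can be replaced by one without them.

## 3 The List Calculus: λᴸ

### 3.1 Syntax and Semantics

With ι ranging over type variables, the types and terms are

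```
τ ::= ι | 1 | τ × τ | τ → τ | [τ]
e ::= x | () | (e,e) | fst e | snd e | λx.e | e e
    | [] | [e] | e ++ e | e >>= e | rev e
```

There are countably infinitely many variables of each type. Type variables denote nonempty sets, σ → τ denotes all functions, and [τ] denotes finite lists. An equation is *valid* if it holds under every interpretation of its type variables and free variables.

### 3.2 Proof Rules

*Derivability*, written ≡, is the least congruence (also under λ) that contains βη for functions, pairs and unit, contains all instances of the following laws, and is closed under Slide.

```
Monoid  [] ++ a = a     a ++ [] = a     (a ++ b) ++ c = a ++ (b ++ c)

Monad   [e] >>= f = f e                 a >>= λx.[x] = a
        (a >>= f) >>= g = a >>= λx.(f x >>= g)

Distr   [] >>= f = []     (a ++ b) >>= f = (a >>= f) ++ (b >>= f)

Rev     rev [] = []       rev [e] = [e]       rev (rev a) = a
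        rev (a ++ b) = rev b ++ rev a         rev a = a   for a : [1]
        rev (a >>= f) = rev a >>= λx. rev (f x)

Swap    a >>= λx. b >>= λy.(k x y >> c)
          = b >>= λy. a >>= λx.(k x y >> c)   for k x y : [1]

Slide   from   f x ++ c = c ++ g x
        infer  (a >>= f) ++ c = c ++ (a >>= g)
```

Here x and y are not free in a, b, c, f, g or k. By induction on derivations, ≡ is closed under substitution.

**Theorem 3.1 (Completeness).** *An equation between terms of λᴸ, of any type, is valid if and only if it is derivable. Validity is decidable.*

Soundness is immediate. Both sides of Swap repeat c the same number of times, and Slide follows by induction on a. The rest of the theorem is proved in §6.3.

### 3.3 Normal Forms

*Neutral terms* n and *sources* s are given by

```
n ::= x | n v | fst n | snd n          s ::= n | rev n
```

A *normal form* v is a neutral term at type ι. It is (), (v,v) or λx.v at unit, product and function types. At list types it is given by

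```
e ::= [] | [v] | e ++ e | s >>= λx.e
```

We call the last form a *loop*.

**Lemma 3.2 (Normalization).** *Every term is derivably equal to a normal form.*

Proofs of the lemmas are in the appendices.

**Freshness.** A *class* is an equivalence class of ≡. A *renaming* is a type-preserving map on variables that moves finitely many of them, and a *permutation* is a bijective renaming. The *support* of an object is the least finite set of variables such that permutations fixing it pointwise fix the object [Gabbay and Pitts 2002]. All other variables are *fresh* for the object.

A class has a representative avoiding any given finite set of fresh variables. Hence a renaming r acts on a class a only through its support, and supp(r a) ⊆ r(supp a).

Through §6 we fix two normal forms v₁, v₂ of the same type. Let 𝒩 be the set of classes of renamings of their list-typed neutral subterms. We consider only loops whose source is n or rev n with n ∈ 𝒩.

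## 4 Logical Evaluation into a Group

### 4.1 Counts

A *monomial of degree k* is a set {x₁ ∈ n₁, …, x_k ∈ n_k}, where nᵢ ∈ 𝒩 and the xᵢ are distinct variables of the corresponding element types. It must admit a listing in which each xᵢ is fresh for n₁, …, nᵢ. The xᵢ are bound, and monomials are taken up to α-equivalence. Informally, a monomial counts the iterations of k nested loops.

Let R be the free abelian group on the monomials, and let R_k be the span of those of degree at most k. Disjoint union, with bound variables renamed apart, makes R a commutative ring. Its unit is the empty monomial.

For x fresh for n, let Σ_{x∈n} be the additive map that adjoins x ∈ n to each monomial, binding x and avoiding other captures. If x is fresh for γ, then Σ_{x∈n} γα = γ Σ_{x∈n} α. Renamings act on R by ring homomorphisms.

### 4.2 Towers

A group is *CSA* if the centralizer of each nontrivial element is abelian and malnormal. In a torsion-free CSA group:

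- commutation is transitive on nontrivial elements;
- k-th roots are unique;
- no nontrivial element is conjugate to its inverse;
- only 1 commutes with both of two non-commuting elements.

A *step* replaces G by the HNN extension

G′ = ⟨ G, t | tz = zt for z ∈ Z ⟩,

where Z is trivial or is the centralizer of a nontrivial element. We call t the *stable letter*. A *tower* is built from a free group by a well-ordered sequence of steps, with unions at limits.

**Fact 4.1** [Baumslag 1962; Myasnikov and Remeslennikov 1996; see also Champetier and Guirardel 2005]. *Towers are torsion-free and CSA. After a step, Z × ⟨t⟩ is maximal abelian, and so is every maximal abelian subgroup of G not conjugate to Z. Every maximal abelian subgroup not conjugate to one of these is infinite cyclic. Finitely many steps from a finitely generated free group yield a limit group, that is, a finitely generated fully residually free group.*

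All relations of a tower are commutators. Hence each stable letter has an *exponent sum* homomorphism to ℤ, and killing the later stable letters retracts a tower onto any of its stages.

### 4.3 The Group of a List Type

Fix an element type τ. We build towers P₀ ⊂ P₁ ⊂ ⋯ on which permutations act, with every element finitely supported. Each maximal abelian subgroup of P_k will have two distinguished, mutually inverse elements, its *roots*. If u is one of them, the subgroup will be either ⟨u⟩ or a copy {u^α : α ∈ R_k} of (R_k,+), with u¹ = u.

Let P₀ be free on the classes of terms of type τ, which we call *letters*. Its roots are the generators of its maximal cyclic subgroups.

**Bodies.** A *body* over P_k is an abstraction β = ⟨x⟩g with g ∈ P_k, up to α-equivalence. For y fresh for β, let β(y) be g with x and y exchanged. Bodies are inverted and conjugated pointwise.

A body is *rigid* if β(x) and β(y) do not commute for distinct fresh x and y. Conjugation acts freely on rigid bodies.

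If ⟨x⟩g is not rigid, then g = 1, or g = u^α with x fresh for the root u. Indeed, g has the same pair of roots as β(y), and x is fresh for β(y).

**Levels.** We obtain P_{k+1} from P_k by adjoining the following symbols, where they are not yet defined:

- u^m, for each root u of P_k and each monomial m of degree at most k+1;
- Π(n,β), for each n ∈ 𝒩 and each rigid body β over P_k whose bound variable has the element type of n.

The relations say that all the u^m with the same u commute (including m = 1), that (u⁻¹)^m = (u^m)⁻¹, and that for c ∈ P_k,

c⁻¹u^m c = (c⁻¹uc)^m  and  c⁻¹Π(n,β)c = Π(n, c⁻¹βc).  (1)

Choose representatives of the roots up to conjugacy and inversion, keeping earlier choices, and of the pairs (n,β) up to conjugacy. The presentation then becomes a sequence of steps. For u^m, the subgroup Z is the current centralizer of u. For Π(n,β), it is trivial.

By Fact 4.1, the maximal abelian subgroups not conjugate to extended old ones are cyclic, and we take their generators as roots. We extend the roots, powers and Π to all conjugates by (1). The presentation involves no choices, so permutations act on P_{k+1}.

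**Evaluation.** Let P be the union of the P_k. For g = u^γ put g^α = u^{γα}, and put 1^α = 1. Extend Π to non-rigid bodies by

Π(n, ⟨x⟩g^α) = g^{Σ_{x∈n} α}  (x fresh for g and n).  (2)

This is well defined by §4.1, and (1) continues to hold. Put Π(rev n, β) = Π(n,β⁻¹)⁻¹. The *value* of a normal form of type [τ] is

```
⌊[]⌋ = 1                  ⌊[v]⌋ = the letter v
⌊e ++ e′⌋ = ⌊e⌋⌊e′⌋        ⌊s >>= λx.e⌋ = Π(s, ⟨x⟩⌊e⌋)
```

Evaluation commutes with permutations, and ⌊e⌋ ∈ P_k if the loops of e are nested at most k deep.

Two loops over the same list can bind the same element, so we also need non-injective renamings.

**Lemma 4.2 (Substitution).** *For distinct variables x, d of the same type, P has an endomorphism S such that S⌊e⌋ = ⌊e[d/x]⌋, S(g^α) = S(g)^{α[d/x]}, and S(g) = g whenever x is fresh for g.*

## 5 Reading Proofs Back

Next, we show that normal forms with equal values are derivably equal. To do so, we find a presentation of the monoid of values.

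### 5.1 Cones

For a submonoid M of a group G, write a ≤ b when a⁻¹b ∈ M. We call M a *cone* if:

- (C1) some homomorphism G → ℤ, called length, is positive on M ∖ {1};
- (C2) any two elements with a common upper bound have a least one, their *join*;
- (C3) gᵏ ∈ M with k ≥ 1 implies g ∈ M.

The positive words form a cone in a free group.

Now let G ⊂ G′ be a step of a tower and M a cone in G. Let (b_x) be a family in G, with an infinite index set, whose members commute with Z. Put

C = { c ∈ G : c⁻¹b_x c ∈ M for all but finitely many x }.

Let M′ be generated by M and the elements t_c = c⁻¹tc with c ∈ C. Think of t as a loop with body b. Then the t_c are the conjugates of that loop whose bodies are positive.

**Lemma 5.1 (Extension).**

(a) *M′ is a cone in G′, M′ ∩ G = M, and the inclusion preserves joins.*

(b) *M′ is presented over M by the generators t_c and the relations t_{zc} = t_c for z ∈ Z, and t_c p = p t_{cp} for p ∈ M with c, cp ∈ C.*

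(c) *For hᵢ ∈ G, the element h₀ t h₁ ⋯ t h_j lies in M′ exactly when, for some cofinite set X of indices, h₀W₁h₁ ⋯ W_j h_j ∈ M for all Wᵢ in the monoid generated by {b_x : x ∈ X}.*

By (a), the union of a chain of such extensions is a cone.

We define cones M_k in P_k, starting from the positive words. Call a body *positive* if its values at fresh variables lie in the cone. We orient the stable letters of P_{k+1} as follows.

- For t = u^m, choose the representative root u in M_k if possible, and let b_x = u.
- For a rigid generator, replace it by a conjugate or the inverse of a conjugate, so that t = Π(s,β) with β positive if possible. Let b_x = β(x).

Applying Lemma 5.1 at every step gives M_{k+1}. From now on M is the union of the M_k.

**Lemma 5.2 (Positive Elements).**

(a) *The elements t_c adjoined in building M₁, …, M_{k+1} are exactly the u^m with u ∈ M_k a root and 1 ≤ deg m ≤ k+1, and the Π(s,β) with β a positive rigid body over P_k. Here u or β is the conjugate by c of the chosen representative. In particular, permutations preserve each M_k.*

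(b) *Every nontrivial element of M is u^α for a root u ∈ M and some α with nonnegative coefficients.*

### 5.2 From Values to Derivations

For a monomial m, let m̂ be the class of

n₁ >>= λx₁. ⋯ n_k >>= λx_k. [()].

Any two admissible listings of m are connected by exchanges of adjacent independent entries. Each exchange is an instance of Swap with c = [()], so m̂ is well defined.

**Theorem 5.3 (Readback).** *If ⌊e⌋ = ⌊e′⌋, then e ≡ e′.*

*Proof.* We define a monoid homomorphism ⌈·⌉ from M to the classes of type [τ] under `++`:

```
⌈v⌉ = [v]       ⌈u^m⌉ = m̂ >> ⌈u⌉       ⌈Π(s,⟨x⟩g)⌉ = s >>= λx.⌈g⌉
```

Here v is a letter, and the other two clauses apply to the generators in Lemma 5.2(a). We proceed step by step. The clauses show that ⌈·⌉ commutes with permutations on each M_k. Thus the last clause is independent of the choice of x.

We check the relations of Lemma 5.1(b). The generators t_{zc} and t_c have the same root or body, so they receive the same class. For the second relation, let β′ and β″ be the bodies of t_c and t_{cp}. For fresh x we have β′(x)p = pβ″(x) in the preceding cone. Therefore

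⌈β′(x)⌉ ++ ⌈p⌉ ≡ ⌈p⌉ ++ ⌈β″(x)⌉,

and Slide gives ⌈t_c⌉ ++ ⌈p⌉ ≡ ⌈p⌉ ++ ⌈t_{cp}⌉. For powers, apply Slide to the list m̂ and the two constant bodies.

It remains to show that ⌊e⌋ ∈ M and ⌈⌊e⌋⌉ ≡ e, by induction on e. Only a loop s >>= λx.e₀ with a non-rigid body needs an argument.

If ⌊e₀⌋ = 1, then e₀ ≡ []. Swap with b = [] gives s >>= λx.[] ≡ [], as required.

Otherwise Lemma 5.2(b) gives ⌊e₀⌋ = u^{m₁+⋯+m_r} with u ∈ M. The variable x is fresh for u, and hence for ⌈u⌉. By induction, e₀ is derivably the concatenation of the m̂ᵢ >> ⌈u⌉. Apply Swap with

b = [λx.m̂₁] ++ ⋯ ++ [λx.m̂_r],  k x y = y x,  c = ⌈u⌉.

This turns the loop into the concatenation of the terms (s >>= λx.m̂ᵢ) >> ⌈u⌉. Since rev is the identity at type [1], we may replace a source rev n by n. The result is ⌈u^{Σ_{x∈n}(m₁+⋯+m_r)}⌉, which is what (2) requires. ∎

## 6 Complete Verification: Separating Inputs

Finally, we turn distinct values into distinct outputs. We first choose how often each element occurs in an input list. We then choose the order of the elements so that the rigid loops behave independently.

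### 6.1 Instances, Weights and Words

Let N bound both the number of variables occurring in v₁, v₂ and their loop depth. Let 𝒯 contain the types of their subterms and variables, and be closed under subexpressions. For σ ∈ 𝒯, fix a set D_σ of (N+2)² variables of type σ that includes those free in v₁ or v₂. Let D be the union of these sets.

An *instance* is a variable of D, or a neutral or normal subterm of v₁ or v₂ with its free variables renamed into D. There are finitely many instances, and each has at most N free variables.

**Weights.** Given integers ω(n,d), for n ∈ 𝒩 and d ∈ D of its element type, define an additive map ρ : R → ℤ by

ρ{x₁ ∈ n₁, …, x_k ∈ n_k} = Σ_r ∏ᵢ ω(r nᵢ, r xᵢ).

Here r ranges over the renamings that send the xᵢ into D and fix all other variables. Then ρ(1) = 1, and

ρ(Σ_{x∈n} α) = Σ_d ω(n,d) ρ(α[d/x]).  (3)

**Lemma 6.1 (Weights).** *Given finitely many nonzero elements of R_N, some choice of ω makes ρ nonzero on all of them.*

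**Fillings.** Let H be built by finitely many steps from a finitely generated free group. After we conjugate stable letters, the conjugacy classes of its non-cyclic maximal abelian subgroups are represented by groups

A_u = ⟨u⟩ × ⟨t₁⟩ × ⋯ × ⟨t_r⟩,

where u generated its own centralizer just before t₁ was adjoined. Let F be free on the remaining generators of H, namely the initial ones and the stable letters with trivial Z.

A *filling* is a family of homomorphisms ν_u : A_u → ℤ with ν_u(u) = 1. By recursion along the tower, it defines a homomorphism θ : H → F that fixes the generators of F and satisfies θ(a) = θ(u)^{ν_u(a)} on A_u. A statement holds for *long* fillings if there is a finite set of nontrivial elements such that it holds whenever no ν_u kills one of them.

**Lemma 6.2 (Filling).** *For long fillings, θ is injective on a given finite set. If two tuples are not simultaneously conjugate in H, and the first generates a nonabelian subgroup, then for long fillings their images are not simultaneously conjugate.*

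**Words.** For a group word w over D_σ and a tuple φ indexed by D_σ, write w(φ) for the value of w at φ.

**Lemma 6.3 (Words).** *Let K be a finite subset of a free group F of finite rank. Consider finitely many triples (n_j, φ_j, g_j), where n_j ∈ 𝒩 has some type [σ], φ_j ∈ F^{D_σ} generates a nonabelian subgroup, and g_j ∈ F. Suppose that tuples with the same n_j are pairwise non-conjugate. Then there are group words w_n, with any prescribed exponent sums, such that K injects into the quotient of F by the relations g_j = w_{n_j}(φ_j).*

### 6.2 Separation

Suppose we have words w_n and a map χ from letters to a group. Define the *hash* of a normal list instance by

```
hash([]) = 1      hash([v]) = χ(v)      hash(e ++ e′) = hash(e) hash(e′)
hash(n >>= λx.e) = w_n( (hash(e[d/x]))_d )
```

For a source rev n, use the mirror image of w_n.

**Theorem 6.4 (Separation).** *There are positive words w_n and a map χ into a finite group such that normal list instances of the same type with equal hashes are derivably equal.*

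*Proof.* Consider an instance ℓ = s >>= λx.e. Put ε = 1 if s = n, and ε = −1 if s = rev n. Define

β_ℓ = ⟨x⟩⌊e⌋^ε  and  φ_ℓ = (⌊e[d/x]⌋^ε)_d,

so that ⌊ℓ⌋^ε = Π(n,β_ℓ). We seek group words w_n and a homomorphism, injective on the values of instances, under which every ℓ satisfies

⌊ℓ⌋^ε = w_n(φ_ℓ).  (★)

*Rigid loops.* Call two rigid instances *similar* if they have the same type, the same n and conjugate bodies. By (1) and Lemma 4.2, the conjugator also carries φ_ℓ and ⌊ℓ⌋^ε to their counterparts. So one equation (★) per similarity class suffices.

For fresh d, the d-entry of φ_ℓ is β_ℓ(d). Hence φ_ℓ generates a nonabelian subgroup.

Suppose that c conjugates φ_ℓ to φ_{ℓ′}. Choose d₁, d₂, d₃ ∈ D fresh for both bodies. The entries at d₁ and d₂ determine c uniquely, so d₃ is fresh for c. The entries at d₃ then show that c conjugates the bodies. Thus dissimilar loops with the same type and the same n have non-conjugate tuples.

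*A finite tower.* For each list type in 𝒯, select finitely many letters and stable letters of its group P_N. They must express the values of all instances, the conjugators between similar loops, and the roots and powers used below, together with conjugators taking those roots to their representatives. Whenever u^m is selected, also select the generators in a fixed word for u.

Killing the unselected generators is a retraction. So the selected ones generate a finite tower with the inherited presentation. Let H be the free product of these towers. Tuples from different free factors are non-conjugate too.

*Choosing multiplicities.* Use the filling ν_u(u^α) = ρ(α). By Lemmas 6.1 and 6.2, we can choose ω so that θ has three properties:

- it is injective on the values of instances;
- it keeps the tuples of rigid loops nonabelian;
- it keeps dissimilar tuples with the same n non-conjugate.

A non-rigid body is trivial, in which case (★) is trivial, or is ⟨x⟩u^α. In the second case φ_ℓ = (u^{α[d/x]})_d by Lemma 4.2. By (2) and (3), equation (★) then holds under θ for every w_n with exponent sums ω(n,·).

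*Choosing the order.* Apply Lemma 6.3, with these exponent sums, to one triple (n, θφ_ℓ, θ⌊ℓ⌋^ε) from each similarity class. Let K be the image of the values of instances. In the resulting quotient every equation (★) holds, and distinct values stay distinct.

*Removing inverses.* Compute hashes from these w_n in the free group on the selected letters. By induction and (★), the hash of e maps to the image of ⌊e⌋ in our quotient. Therefore equal hashes imply equal values, and hence derivable equality by Theorem 5.3.

Free groups are residually finite, so some homomorphism χ to a finite group Q is injective on these finitely many hashes. Replacing each d⁻¹ in w_n by d^{|Q|−1} makes the words positive and changes no hash in Q. ∎

### 6.3 Completeness

For σ ∈ 𝒯, let K_σ consist of the classes of instances of type σ, together with a default ⊥. Application, pairing and projection are given on these sets by finite tables, which return ⊥ when an argument is ⊥ or the result is not listed. Put χ = 1 wherever it is undefined.

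Interpret each type variable ι by K_ι. Define ↑ : K_σ → ⟦σ⟧ and ↓ : ⟦σ⟧ → K_σ by recursion on σ.

- At ι, both are the identity. At 1, they return () and its class.
- At products, ↑a = (↑fst a, ↑snd a) and ↓(b,b′) = (↓b, ↓b′).
- At functions, (↑a)(b) = ↑(a ↓b). Also, ↓f is the first a with ↓f(↑d) = a d ≠ ⊥ for all d ∈ D of the argument type.
- At lists, ↑a lists the values ↑d along the word w_a, and is empty if there is no such word. Also, ↓[b₁,…,b_r] is the class of the first normal instance of that type whose hash is χ(↓b₁)⋯χ(↓b_r).

When nothing fits, ↓ returns ⊥. In the function case at most one class fits, by η and because D contains a variable fresh for any two instances. In the list case at most one class fits, by Theorem 6.4.

*Proof of Theorem 3.1.* By Lemma 3.2 and soundness, it suffices to treat v₁ and v₂. Give each d ∈ D the value ↑d. We claim that:

1. ⟦n⟧ = ↑n for every neutral instance;
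2. ↓⟦v⟧ is the class of v for every normal instance;
3. for a normal list instance e, the product of χ(↓b) along ⟦e⟧ is hash(e).

The proof is a simultaneous induction on size. For applications, ⟦n v⟧ = ↑(n ↓⟦v⟧) = ↑(n v). For abstractions, ⟦λx.v⟧(↑d) = ⟦v[d/x]⟧, and v[d/x] is a smaller instance. For loops, ⟦n⟧ lists the ↑d along w_n. So the loop denotes the concatenation of the ⟦e[d/x]⟧ along that word or its mirror image, which gives (3). At list types (3) implies (2). The other cases are immediate.

If v₁ = v₂ is valid, then ↓⟦v₁⟧ = ↓⟦v₂⟧, and so v₁ ≡ v₂.

For decidability, note that ↑ and ↓ are specified by finite tables. Any tables of this shape define total programs, and so give a test that can be run on v₁ and v₂. A test with different outputs refutes validity. Enumerate derivations and tests in parallel. We have just shown that one of the two searches succeeds. ∎

The same proof applies when rev and its laws are deleted throughout.

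## 7 Consequences and Limits

**Clients of Lawful Monoids.** Extend λᴸ with an abstract monoid type and the operations `mempty`, `<>` and `mconcat`. This expresses nested map-reduce programs.

**Corollary 7.1.** *It is decidable whether an equation of this extension holds for every monoid.*

*Proof.* Replace the monoid type by [ι] for a new ι, and the operations by `[]`, `++` and `concat`. An equation true for all monoids becomes a valid one.

Conversely, given a monoid A, interpret ι by A. The product map from lists over A onto A preserves the operations. By induction on types, the logical relation it generates is a surjective partial function at every type [cf. Friedman 1975]. The two interpretations of each term are related, so equality passes from lists to A. ∎

**Emptiness and Hypotheses.** Let `null : [1] → [1]` return [()] on the empty list and [] otherwise.

**Proposition 7.2.** *Neither of the following sets is recursively enumerable: the valid equations of λᴸ extended with `null`, and the valid implications between two equations of λᴸ.*

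*Proof.* Take a relational first-order sentence ψ without equality. Translate its relation symbols to variables with result type [1], negation to `null`, conjunction to `>>`, and ∃x to `xs >>= λx`. Call the result e. Then `xs >> e = []` is valid exactly when ψ has no finite model. Such sentences are not recursively enumerable [Trakhtenbrot 1950].

Polynomials p and q with natural coefficients are terms of type [1]. The implication from p = q to [] = [()] is valid exactly when p = q has no solution in ℕ. Such pairs are not recursively enumerable [Matiyasevich 1970]. ∎

## 8 Related Work

**SMT-Based Verification.** Our question comes from the law library of Vazou et al. [2018]. Their theorem and that of Murali et al. [2023] concern general user-defined functions and provability without induction. Ours concerns a fixed vocabulary and truth. Our derivations rewrite under λ, so a refinement-typed rendering needs function extensionality, whose safe use is studied by Vazou and Greenberg [2022].

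**Proving Equational Properties.** The standard laws go back to Bird [1987], Moggi [1991] and Wadler [1992]. Heering [1986] proposed seeking axioms from which all inductive identities follow by calculation. Allais et al. [2013] decide derivability from a chosen set of list laws, which differs from deciding validity. Slide is the analogue of the implication from ax = xb to a\*x = xb\* in Kleene algebra [Kozen 1994].

Completeness for sets is known for the pure λ-calculus [Friedman 1975] and with sums [Scherer 2017]. We know of no earlier such theorem for the list monad. Our maps ↑ and ↓ follow Berger and Schwichtenberg [1991].

**Transducers and Queries.** Bojańczyk, Lewandowski and Michno [2026] axiomatize the rational string functions, which are first-order and have linear growth. Bojańczyk, Fabiański and Stefański [2026] prove that equivalence in the richer polyregular λ-calculus is undecidable already at order two. The comparison-free polyregular functions [Nguyễn et al. 2021] also nest loops, but have finite-state control and no function inputs. For unordered collections, equivalence results include those of Chaudhuri and Vardi [1993] and Bojańczyk and Klin [2024]. Lemma 6.1 is a counting argument in that tradition.

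**Group Theory.** Groups with polynomial exponents are due to Lyndon [1960], and their construction by extending centralizers to Myasnikov and Remeslennikov [1996]. We add binders and rigid loops. Condition (C2) is Nica's [1992] quasi-lattice order, whose behaviour under HNN extensions is studied by an Huef et al. [2018]. The relators in Lemma 6.3 have a shape familiar from Olshanskii [1993].

## 9 Conclusions and Future Work

For equations of λᴸ, the library of laws can be finished. Beyond βη, fifteen equations and one rule derive everything that is true, and everything false has a finite test. Three questions remain open here: whether finitely many equations can replace Slide, whether completeness extends to sums and hence to `filter`, and how to turn the proof into an efficient solver that works alongside PLE.

## A Proofs for Normalization and Evaluation

**Proof of Lemma 3.2.** Define the *good* terms by recursion on types.

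- At ι, they are the terms derivably equal to a neutral term. At 1, all terms are good.
- A term of product type is good if both projections are. A function is good if it maps good terms to good terms.
- At [τ], they form the least set that contains [] and [v] for good v, and is closed under ≡, `++` and e ↦ s >>= λx.e for all sources s.

Goodness is invariant under ≡ and under permutations. By induction on types, neutral terms are good and good terms have normal forms. At lists this uses n ≡ n >>= λx.[x].

If a and f are good, so are a >>= f and rev a. This follows by induction on the generation of a, using Monad, Distr and Rev, with bound variables renamed away from f. An induction on terms now shows that substituting good terms for the free variables of any term gives a good term. Apply this to the identity substitution. ∎

**Proof of Lemma 4.2.** Let S act on classes and on R as the renaming [d/x]. Define it on the P_k by recursion, putting

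S(u^m) = S(u)^{Sm}  and  SΠ(n,⟨y⟩g) = Π(Sn,⟨y⟩Sg)  (y ∉ {x,d})

on new generators. Inductively, S commutes with the permutations that fix x and d, so the second clause is independent of y. The defining relations are preserved because powers of one element commute, (g⁻¹)^α = (g^α)⁻¹, and (1) holds for all powers and bodies. By (1), the clauses also hold for all conjugates of generators.

For g = u^γ we get S(g^α) = S(u)^{Sγ·Sα} = S(g)^{Sα}. By (2), the second clause therefore holds for non-rigid bodies too. Hence S⌊e⌋ = ⌊e[d/x]⌋ by induction on e.

Finally, let x be fresh for g. Exchanging x with a new variable in a word for g gives a word for g in which x is fresh for all the letters, roots, monomials, sources and bodies that appear. By induction on the level, S fixes each of its generators. ∎

## B Proofs for Readback

**Proof of Lemma 5.1.** In G, a nonempty set with a lower bound has a greatest lower bound, its *meet*. Indeed, its lower bounds are closed under joins and have bounded length.

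Left multiplication preserves the order, and c ∈ C means that c ≤ b_x c for almost all x. So C is closed under left multiplication by Z, and under binary joins and meets when they exist. By (C1), if C has an element above h, it has a least one.

*Cuts.* Let g = h₀ t h₁ ⋯ t h_j. A *cut* is a sequence c₁, …, c_j in C such that, with c_{j+1} = 1,

h₀⁻¹ ≤ c₁  and  cᵢ ≤ hᵢc_{i+1}  (1 ≤ i ≤ j).

A cut gives a factorization g = p₀ t_{c₁} p₁ ⋯ t_{c_j} p_j, where p₀ = h₀c₁ and pᵢ = cᵢ⁻¹hᵢc_{i+1} lie in M.

Conversely, any factorization of g in M′ is a reduced HNN word. By the normal form theorem, it differs from the given word only by moving elements of Z across the letters t. After applying t_{zc} = t_c, it therefore comes from a cut.

*Part (b).* Take two cuts c and c′. By descending induction, the joins c″ᵢ of cᵢ and c′ᵢ exist, since both lie below hᵢc″_{i+1}. These joins form a cut.

Replace cᵢ by c″ᵢ for i = j, …, 1 in turn. Each intermediate sequence is a cut. Each replacement applies t_{cᵢ} p = p t_{c″ᵢ} with p = cᵢ⁻¹c″ᵢ. So the relations connect both factorizations to the one given by c″.

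*Part (c).* Given a cut, choose X so that cᵢ ≤ b_x cᵢ for all i and all x ∈ X. Then each cᵢ⁻¹Wᵢcᵢ lies in M, and can replace t_{cᵢ} in the factorization.

Conversely, let cᵢ be the meet of all the elements Wᵢhᵢ ⋯ W_j h_j. They are bounded below by (h₀⋯h_{i−1})⁻¹. Left multiplication by b_x with x ∈ X maps this set into itself, so cᵢ ∈ C. Taking Wᵢ = 1 gives cᵢ ≤ hᵢc_{i+1}. Thus the cᵢ form a cut.

*Part (a).* The elements of M′ with exponent sum zero in t are those of M, so M′ ∩ G = M. For (C1), give t length 1.

For the other conditions we use the Bass–Serre tree. Its vertices are the cosets gG, and the edge gZ is directed from gG to gtG. Regard group elements as points in the vertices. Then a ≤ b means that b can be reached from a by two kinds of move. Right multiplication by M stays in a vertex. The move from gc to gtc, with c ∈ C, crosses an edge forwards. A directed path is a geodesic.

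For (C2), first note that if a vertex V contains a point above g, it contains a least one, g_V. This follows along the directed path to V, by crossing each edge at the least available element of C.

Now suppose g, g′ ≤ e. The directed paths from gG and g′G to eG first meet at a vertex V. This is where the geodesic from gG to g′G changes from forward to backward edges, so V is independent of e. On the common part of the two paths, join the two cuts as in part (b). This gives a point e′ of V with g, g′ ≤ e′ ≤ e.

Hence g_V and g′_V have a join within V, and it lies below e. It is therefore the join of g and g′. When g, g′ ∈ G we have V = G, so joins are preserved.

For (C3), let gᵏ ∈ M′. If g has exponent sum zero, then gᵏ ∈ M. The retraction of g to G has the same k-th power, so g ∈ G by uniqueness of roots. Hence g ∈ M.

Otherwise g translates along an axis, and the vertex G lies on that axis. If it did not, the geodesic from G to gᵏG would traverse an edge and a translate of that edge in opposite directions. Therefore g = h₀ t h₁ ⋯ t h_j. By (c), for suitable X, every (h₀W₁ ⋯ W_j h_j)ᵏ lies in M. Now (C3) for M and (c) give g ∈ M′. ∎

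**Proof of Lemma 5.2.** *Part (a).* Suppose that b ∈ Pᵢ and that c⁻¹bc lies in a later cone. Its exponent sums in all later stable letters vanish, so it lies in Mᵢ. It is then unchanged if we replace c by its retraction to Pᵢ.

By this observation and (1), each t_c has the stated form. Conversely, take an element of the stated form whose conjugacy class of generators was adjoined over Pᵢ. Length is invariant under conjugation, so a root or body and its inverse cannot both have positive conjugates. By the observation, the stable letter t was therefore chosen with the orientation of our element. That element is t_c for some c ∈ Pᵢ, and c ∈ C.

*Part (b).* We use induction along the steps. At every stage, the roots of a nontrivial element lie in that stage, by Fact 4.1. For P₀ the claim follows from (C3).

Let 1 ≠ u^α ∈ M′. If u^α ∈ G, use the induction hypothesis. If α ∈ ℤ, use (C3). Otherwise u^α has exponent sum j > 0 in t and a non-cyclic centralizer. By Fact 4.1, t is a power u₀^m. After a change of sign, we have

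u = c⁻¹u₀c  and  u^α = c⁻¹u₀^γ tʲc,  where α = γ + jm.

The axis of u₀^γ tʲ consists of the vertices tⁱG. As in the proof of (C3), the vertex G lies on the axis of u^α. So c ∈ ⟨t⟩G, and we may take c ∈ G.

By Lemma 5.1(c), u^{γ+i} lies in the cone of G for all i ≥ 0. For large i, the induction hypothesis shows that u lies in that cone. Then u⁻¹ does not, and the case i = 0 shows that γ has nonnegative coefficients. ∎

## C Proofs for Separation

We use the following published results.

- **Dahmani [2003, Theorem 0.3].** A limit group is hyperbolic relative to representatives of the conjugacy classes of its non-cyclic maximal abelian subgroups.
- **Osin [2007, Theorem 1.1].** Let H be hyperbolic relative to {Aᵢ}, and let K ⊂ H be finite. There is a finite set of nontrivial elements with the following property. If subgroups Nᵢ ◁ Aᵢ avoid it, then K and each Aᵢ/Nᵢ inject into the quotient of H by the normal closure of the Nᵢ, and this quotient is hyperbolic relative to {Aᵢ/Nᵢ}.
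- **Osin [2006, Proposition 2.36].** In a group hyperbolic relative to {Aᵢ}, the intersection g⁻¹Aᵢg ∩ A_j is finite unless i = j and g ∈ Aᵢ.
- **Lee [2002].** For each r ≥ 2 and each nonabelian free group of finite rank, there is a word p in r variables with the following properties. We have p(φ) = 1 exactly when φ generates a cyclic subgroup, and p(φ) = p(ψ) ≠ 1 implies that φ and ψ are simultaneously conjugate.
- **Neumann [1954].** No group is a finite union of cosets of subgroups of infinite index.
- **Greendlinger's lemma** [Lyndon and Schupp 1977, §V.4]. For a symmetrized set of relators satisfying C′(1/6), every nonempty reduced word in its normal closure contains more than half of a relator.

**Proof of Lemma 6.1.** It suffices to show that ρ(α) is a nonzero polynomial in the ω(n,d) whenever 0 ≠ α ∈ R_N.

Among the monomials of α, choose m = {xᵢ ∈ nᵢ} with support of maximal size. This size is at most N², so we may take the xᵢ to be distinct variables of D outside the support. The product ∏ᵢ ω(nᵢ,xᵢ) occurs in ρ(m) with a positive coefficient.

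Suppose it also arises from a monomial m′ of α and a renaming r. Then r maps the bound variables of m′ bijectively onto the xᵢ. Every variable of supp m lies in some supp nᵢ and is not among the xᵢ, so it lies in supp m′. By maximality the two supports are equal. Thus r merely changes bound names, and m′ = m. So the product does not cancel in ρ(α). ∎

**Proof of Lemma 6.2.** The kernel of θ is the normal closure of the kernels of the ν_u, since those relations just eliminate the stable letters of the A_u. The first claim follows from the theorems of Dahmani and Osin.

We may enlarge H by further steps with nontrivial Z. This preserves F, and preserves non-conjugacy because H is a retract. Long fillings of H extend to long fillings of the larger tower, since the values of the new stable letters need only avoid finitely many affine hyperplanes.

*Elements.* We first show that non-conjugate elements a, b have non-conjugate images under long fillings. By the first claim, we may assume that both are nontrivial. After enlarging H and conjugating, we have a ∈ A_u and b ∈ A_{u′}.

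For long fillings, θa and θb are distinct and nontrivial, and F is hyperbolic relative to the images of the A's. If θa and θb were conjugate, then u = u′ and the conjugator would lie in the abelian group θ(A_u). This would force θa = θb.

*Tuples.* Let the tuples be (aᵢ) and (bᵢ), where a₁ and a₂ do not commute. By the element case, we may assume that b₁ = a₁ and b₂ = g⁻¹a₂g. Let Zᵢ be the centralizer of aᵢ.

Suppose first that g ∈ Z₂Z₁. Conjugating again gives b₁ = a₁ and b₂ = a₂, and then some bᵢ differs from aᵢ. For long fillings, θa₁ and θa₂ do not commute and θaᵢ ≠ θbᵢ. So the image tuples are not conjugate.

Suppose instead that g ∉ Z₂Z₁. Adjoin a stable letter y₂ centralizing Z₂. Then adjoin y₁ centralizing the current centralizer Z of a₁. We claim that y₂y₁ and g⁻¹y₂gy₁ are not conjugate.

If they were, Collins's conjugacy lemma [Lyndon and Schupp 1977, IV.2.5] would give a conjugator z ∈ Z, since both words have a single final y₁. Then gz⁻¹ would centralize y₂, and so lie in Z₂ × ⟨y₂⟩. Retracting to H would give g ∈ Z₂Z₁.

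For long fillings, the images of these two elements are therefore non-conjugate. But suppose f⁻¹θ(aᵢ)f = θ(bᵢ) for i = 1, 2. By transitivity of commutation, f commutes with θy₁, and fθ(g)⁻¹ commutes with θy₂. Thus f conjugates the first image to the second, a contradiction. ∎

**Proof of Lemma 6.3.** For each n, choose a word w⁰_n with the prescribed exponent sums, and let p_n be Lee's word. It has zero exponent sums because it vanishes on cyclic tuples. Put a_j = p_{n_j}(φ_j). These elements are nontrivial, and those with the same n_j are pairwise non-conjugate. Let l_j be the cyclically reduced length of a_j.

Choose q_n in the commutator subgroup so that, whenever n_j = n, neither q_n(φ_j) nor q_n(φ_j) g_j⁻¹ w⁰_n(φ_j) commutes with a_j. Each condition excludes at most one coset of a subgroup. That subgroup has infinite index, because the commutator subgroup of a nonabelian free group is not virtually cyclic. So Neumann's lemma provides q_n.

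Choose distinct primes e_{n,k}, for 1 ≤ k ≤ 40, in an interval [B,2B] with B larger than every l_j. For a large integer T, put

w_n = w⁰_n ∏_{k=1}^{40} ( p_n^{T·e_{n,k}} q_n ).

This word has the prescribed exponent sums. Read cyclically, the relator r_j = g_j⁻¹w_{n_j}(φ_j) consists of forty large powers of a_j, separated by fixed elements that do not commute with a_j.

*Runs.* Work in the Cayley tree of F, and let O(1) mean bounded independently of T. Distinct translates of the axes of the a_j overlap in length O(1), by the Fine–Wilf periodicity lemma.

Consecutive powers in r_j follow distinct translates of the axis of a_j. So the axis of r_j follows these lines in turn, in their positive direction. It meets the k-th in a segment of length T·e_{n_j,k}·l_j + O(1), which we call a *run*. Consecutive runs have gaps or overlaps of length O(1). For large T, any translate of the axis of an aᵢ that meets the axis of r_j in length at least T is one of these lines.

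*Pieces.* Suppose the axes of r_j and of a conjugate of rᵢ^{±1} share a directed segment whose interior contains two consecutive runs of r_j. These are then consecutive runs of the other axis too.

For large T, comparing lengths gives e_{n_j,k}·l_j = e_{nᵢ,k′}·lᵢ. As the primes exceed lᵢ and l_j, it follows that nᵢ = n_j, k = k′ and lᵢ = l_j. The order of the two runs excludes the exponent −1.

Now conjugates of aᵢ and a_j translate the same line by the same amount in the same direction. As F acts freely, they are equal, so i = j. The two occurrences align the same run, so they are at the same position of the cyclic relator and do not form a piece.

Consequently, a piece of r_j has length at most 3·2BT·l_j + O(1), while r_j has cyclic length at least 40BT·l_j − O(1). For large T the relators satisfy C′(1/6). Their lengths tend to infinity, so Greendlinger's lemma shows that K injects into the quotient. ∎
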